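# Matrix-Free Recovery of Block-Sparse Signals from Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering $x^*\in\mathbb R^n$ from $y=|Ax^*|$, where $A$ is an $m\times n$ Gaussian matrix and the $s=kb$ nonzero entries of $x^*$ lie in $k$ blocks of length $b$. The Block CoPRAM algorithm of Jagatap and Hegde needs $\tilde O(ks)$ samples. Its descent stage can be run using only products with $A$ and $A^\top$, but its initialization reads individual entries of $A$. We ask how many products it takes to replace this initialization.

For $ks\lesssim m\lesssim n$, we show that the answer is $\min\{s,\,kn/m\}$, with both the range and the answer taken up to logarithmic factors. The lower bound is unconditional. It holds for noiseless measurements and for all adaptive algorithms with exact arithmetic and unlimited computation. Below this number of products, no algorithm can name even one active block. At the sample size of Block CoPRAM the answer is $\min\{s,n/s\}$ for every $b$, so block structure saves samples but does not save products.

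## I. Introduction

### A. Motivation

Let $x^*\in\mathbb R^n$ be supported on $k$ out of $n/b$ fixed disjoint blocks of length $b$, and put $s=kb$. We observe

$$y_i=|\langle a_i,x^*\rangle|,\qquad i=1,\dots,m,$$

where the rows $a_i$ of $A$ are independent standard Gaussian vectors. Jagatap and Hegde [1] recover $x^*$ from $O(ks\log n)$ samples, a factor $b$ fewer than they need for ordinary sparsity.

The two stages of their algorithm use $A$ in different ways. The descent alternates sign updates with CoSaMP [2], whose least-squares steps can be solved iteratively. It therefore needs only routines for $v\mapsto Av$ and $u\mapsto A^\top u$. We call such a method *matrix-free*. The initialization locates the support by pooling the marginals

$$\frac1m\sum_{i=1}^m y_i^2a_{ij}^2$$

over each block. This is a product with the entrywise square of $A$, which those routines do not supply.

The distinction matters when $A$ is given as an operator. It also bears on a question left open in [1], the design of initialization-free methods for sparse phase retrieval. Alternating minimization, thresholded gradient descent and message passing, when started at a point independent of $A$, can all be run matrix-free.

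Two neighboring problems need very few products. If the signs of $Ax^*$ are known, thresholding the single product $A^\top(Ax^*)$ gives a good initial estimate. If the signs are unknown but $m\ge Cn$, a truncated spectral method needs $O(\log n)$ products [3]. This suggests the following.

> **Question.** When $m\ll n$, how many products with $A$ and $A^\top$ does it take to do the work of the block marginals?

### B. Our contributions

We answer this question up to logarithmic factors, for every block length.

1. We give a polynomial-time matrix-free initialization that uses $\tilde O(kn/m)$ products. It makes no assumption on the nonzero coefficients (Theorem IV.1).

2. Our main result is that every matrix-free algorithm needs $\tilde\Omega(\min\{s,kn/m\})$ products (Theorem V.1). This is tight, because $2s$ rows of $A$ determine the signal.

3. It follows that blocks do not reduce the number of products until $m$ exceeds $n/b$. For example, take one active block of length $\sqrt n$ and $m=\tilde\Theta(\sqrt n)$. The block marginals find this block in one pass over $A$. A matrix-free method needs $\tilde\Omega(m)$ products, essentially the cost of reading $A$ row by row.

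**Table I.** Products needed for an initial estimate.

| Setting | Samples | Products |
|---|---|---|
| Signs known | $m\ge Cs\log n$ | $1$ |
| No sparsity [3] | $m\ge Cn$ | $O(\log n)$ |
| Coordinatewise Lipschitz methods, $s\propto n$ [4] | $m\propto n$, below the spectral threshold | more than any constant |
| **All algorithms, every $b$ (this paper)** | $\tilde\Omega(ks)\le m\le n/\operatorname{polylog}n$ | $\tilde\Theta(\min\{s,kn/m\})$ |

### C. Techniques

***Upper bound.*** On a set of about $m/k^2$ columns, the power method can detect a single active block. We try random sets of this size until one succeeds. Two more products then reveal the rest of the signal.

***Hiding the support.*** The products do carry information about the support. We show that they typically raise the probability of any $j$ given blocks being active by a factor of at most $C^j$. A theorem of Park and Pham [5] then shows that the queries meet the support little more than they would meet an independent random set. To control directions inside the blocks, we run this argument on blocks labeled by sign vectors weakly correlated with the signal.

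***Hiding the signs.*** Worst-case bounds on the effect of the missing signs take this argument only as far as $k\sqrt b$ products. To reach $kb$, we show that two sign patterns compatible with the data are nearly orthogonal on the queried subspace. An inequality between kernels on the hypercube bounds the exceptional pairs by a second moment with more strongly correlated signs. We double the correlation repeatedly until the two patterns coincide, at which point a direct bound applies.

### D. Paper organization

Section II reviews prior work and Section III defines the model. Sections IV and V state the upper and lower bounds, and Section VI discusses their scope. Proofs are in the appendices.

## II. Related work

Coordinate marginals underlie the initializations in [1], [6], [7], the block-sparse method of [8], and recent work such as [9], [10]. The methods of [11], [12] use them only to find one large coordinate, and recover the rest from it. The last step of our algorithm follows that idea. Searching a random submatrix for a seed is familiar from planted clique [13].

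Statistical-query and low-degree lower bounds for sparse phase retrieval [14], [15] concern $m\ll s^2$. Our bound also holds at sample sizes where the problem is easy with entrywise access.

The closest result is due to Celentano, Montanari and Wu [4]. They show that first-order methods with coordinatewise Lipschitz updates fail at sparse phase retrieval below the spectral threshold, unless they receive side information. There, the number of iterations is fixed as $n\to\infty$, and $m$ and $s$ are proportional to $n$. We treat sublinear sparsity and arbitrary updates, and we determine the polynomial order of the number of iterations.

Simchowitz, El Alaoui and Recht [16] prove logarithmic query lower bounds for PCA. We borrow their device of truncating the likelihood once the queries become informative. Product lower bounds are also known for low-rank approximation and linear systems [17], [18]. Rashtchian et al. [19] use communication complexity to treat planted bicliques and a sub-Gaussian form of sparse PCA, for queries of bounded precision. To our knowledge, the number of products needed for sparse or block-sparse phase retrieval has not been determined before.

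## III. Preliminaries

Let $\mathcal M_s^b$ be the set of vectors supported on at most $k$ blocks. We write $\ell=\log n$ and $\operatorname{dist}(x,x')=\min_\pm\|x\pm x'\|$. For a subspace or coordinate set $V$, the orthogonal projection is $P_V$, and $P_V^\perp=I-P_V$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $n$ exceeds a sufficiently large absolute constant. Tildes in asymptotic notation hide powers of $\ell$.

A *matrix-free algorithm* receives $y$ exactly and adaptively requests products $Av$ or $A^\top u$ for arbitrary real vectors. It may be randomized, and its decisions may be arbitrary Borel functions of what it has seen. Only products are counted.

Let $T^*$ be the least number of products with which some algorithm achieves $\operatorname{dist}(x^0,x^*)\le\|x^*\|/2$ with probability at least $2/3$, for every fixed $x^*\in\mathcal M_s^b$.

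## IV. Matrix-free initialization

Define

$$\phi^2=\frac1m\sum_i y_i^2,\qquad M=\frac1mA^\top\operatorname{diag}\!\left(y_i^2/\phi^2-1\right)A .$$

This is a centered version of the spectral matrix in [1]. Applying it costs two products. Let $\Pi_k$ keep the $k$ blocks of largest norm. Below, $c_0$ is a small absolute constant and $C_0$ a large one.

**Algorithm 1.** For $j=1,2,4,\dots$ up to $k$, repeat the following $\lceil C_0jn\ell^4/m\rceil$ times.

1. Draw $g_j=\lfloor c_0m/(j^2b\ell^3)\rfloor$ blocks independently and uniformly. Let $I$ be their union.
2. Run $\lceil C_0\ell\rceil$ power iterations with $P_IMP_I$ from a Gaussian start, obtaining a unit vector $v$.
3. If $v^\top Mv\ge1/(4j\ell)$, stop and output $x^0=\phi\,\Pi_k(Mv)/\|\Pi_k(Mv)\|$.

**Theorem IV.1.** *Let $Cks\ell^3\le m\le n$ and fix a nonzero $x^*\in\mathcal M_s^b$. Algorithm 1 uses $O(\ell^5kn/m)$ products. With probability at least $1-C/m$, it outputs $x^0\in\mathcal M_s^b$ with*

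$$\operatorname{dist}(x^0,x^*)\le C\ell^{-1/2}\|x^*\| .$$

The proof is in Appendix A. This accuracy is enough to start the descent stage of [1].

One can instead read rows of $A$, at one product each. Running Algorithm 1 offline on $O(ks\ell^3)$ rows takes polynomial time. With unlimited computation, $2s$ rows suffice by Theorem F.2.

## V. Lower bound

**Theorem V.1.** *Suppose that*

$$ks\le m\le \frac n{\ell^{25}},\qquad 1\le T_0\le\frac{\min\{s,\,kn/m\}}{\ell^{25}} .$$

*There is a distribution on unit vectors $x^*\in\mathcal M_s^b$ with the following property. Let a matrix-free algorithm use $T_0$ products and output a unit vector $\hat x$ and a list of at most $n/(2s\ell)$ blocks. Then, with probability at least $1-C/\ell$,*

$$\langle\hat x,x^*\rangle^2\le m^{-1/2}$$

*and the list contains no active block.*

The permitted list is much longer than the list of $k$ blocks selected in [1]. The proof occupies Appendices B–E. Combining the two theorems with Theorem F.2 answers our question.

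**Corollary V.2.** *If $Cks\ell^3\le m\le n/\ell^{25}$, then*

$$\left\lfloor\ell^{-25}\min\{s,kn/m\}\right\rfloor\le T^*\le\min\{2s,\ C\ell^5kn/m\}.$$

*A polynomial-time algorithm attains $\tilde O(T^*)$ whenever $m\ge n/b$ or $k$ is polylogarithmic in $n$.*

In particular, consider any initialization-free version of CoPRAM or Block CoPRAM that uses polylogarithmically many products per iteration. In this range it needs $\tilde\Omega(\min\{s,kn/m\})$ iterations to acquire constant correlation with the signal.

## VI. Discussion

The other structural assumption in [1], power-law decay with exponent greater than one, behaves differently. It implies $\|x^*\|_\infty\ge c\|x^*\|$, with $c$ depending on the decay law. By Lemma A.1 with $d=1$, reading $\lceil\ell^3\rceil$ rows identifies a coordinate $j$ holding a constant fraction of the energy. Using $v=e_j$ in the output formula of Algorithm 1 then gives an accurate initializer when $2s\ell^3\le m\le n$. Thus decay saves both samples and products.

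Our lower bound rules out rapid matrix-free convergence, not convergence in polynomial time. Reading a column counts as one product, so an implementation that extracts columns for least squares is charged accordingly.

We have not optimized the logarithms, and the transition near $m=n$ is located only up to such factors. For large $k$ and $m<n/b$, the optimal number of products in polynomial time remains between $\tilde\Omega(s)$ and $\tilde O(\min\{ks,kn/m\})$.

## Appendix A. Analysis of the initialization

By scaling, assume that $x=x^*$ is a unit vector.

**Lemma A.1.** *Let $\ell^3\le m\le n$. With probability at least $1-C/m$, we have $|\phi^2-1|\le C/\ell$ and $M=\beta xx^\top+E$, where $\beta\ge1$ and*

$$|v^\top Ev'|\le C_1\sqrt{d\ell/m}$$

*for all $1\le d\le m/\ell^3$ and all $d$-sparse unit vectors $v,v'$.*

*Proof.* Write $a_i=z_ix+g_i$ with $g_i\sim\mathcal N(0,I-xx^\top)$ independent of $z_i$. Put $w_i=z_i^2/\phi^2-1$ and $\beta=m^{-1}\sum_iw_iz_i^2$. Gaussian tails and Chebyshev's inequality give, with probability $1-C/m$, the bound on $\phi$ together with

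$$\beta\ge1,\qquad \max_i|w_i|\le C\ell,\qquad \sum_iw_i^2(1+z_i^2)\le Cm .$$

Condition on such a $z$. The matrix

$$E=\frac1m\sum_iw_i\left(z_ixg_i^\top+z_ig_ix^\top+g_ig_i^\top\right)$$

has mean zero, since $\sum_iw_i=0$. For fixed unit $v,v'$, Bernstein's inequality gives $|v^\top Ev'|\le C(\sqrt{t/m}+t\ell/m)$ except with probability $Ce^{-t}$. Take $t=Cd\ell$ and a union bound over $d$, pairs of supports, and $1/4$-nets. ∎

*Proof of Theorem IV.1.* The product count follows by summing over $j$. Work on the event of Lemma A.1 and put $\vartheta_j=1/(2j\ell)$. For small $c_0$, the bound in that lemma at $d=g_jb$ is at most $\vartheta_j/8$.

Let $e_1\ge\dots\ge e_k$ be the block energies of $x$. Summing over powers of two gives $1\le\sum_jje_j$, so $e_j\ge\vartheta_j$ for some such $j$. At this scale, $I$ contains one of the $j$ strongest blocks with probability at least $jg_jb/(2n)\ge c_0m/(4jn\ell^3)$.

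In that case $P_IMP_I$ has an eigenvalue at least $7\vartheta_j/8$, and all other eigenvalues have magnitude at most $\vartheta_j/8$. The power method then passes the test with probability at least $1/2$. For large $C_0$, the algorithm therefore stops with probability at least $1-1/n$.

Any $v$ accepted at any scale $j$ has $\beta\langle v,x\rangle^2\ge3\vartheta_j/8$. Hence $Mv=\kappa x+Ev$ with $\kappa^2\ge3\vartheta_j/8$. Let $I'$ be the union of the active blocks and those kept by $\Pi_k$, so $|I'|\le2s$. Then

$$\|\Pi_k(Mv)-\kappa x\|\le2\|P_{I'}Ev\|\le C\left(\vartheta_j+\sqrt{s\ell/m}\right)\le C\ell^{-1/2}|\kappa| .$$

Normalizing and multiplying by $\phi$ completes the proof. ∎

## Appendix B. The hard distribution and its likelihood

### A. Parameters and prior

Set

$$T=T_0+1,\quad q=\lceil\ell\rceil,\quad N=\lfloor n/s\rfloor,\quad \mu=\frac s{\ell^{10}},\quad \nu=\frac{\sqrt{ks}}{m\ell^{17}},\quad \alpha^2=\frac1{\sqrt b\,\ell^4}.$$

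Let $\gamma_0$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\ell^7/\sqrt b$. Then $\gamma_0\ge1/(2\sqrt b)$. The hypotheses of Theorem V.1 give $s\ge\ell^{25}$ and

$$\alpha^2\le2\gamma_0\ell^{-4},\qquad m\nu\le2\gamma_0\mu\ell^{-7},\qquad \gamma_0\mu\le\sqrt{ks}\,\ell^{-3},\qquad \gamma_0^2\mu\ge\ell^4/4,\tag{1}$$

$$\nu\sqrt{ks}\le\nu\sqrt m\le\ell^{-17},\qquad T\le2\mu\ell^{-15},\qquad \frac{k+T}N\le6\ell^{-25}\frac{ks}m\le6\ell^{-25}.\tag{2}$$

Form $k$ disjoint groups of $N$ blocks. A *label* is a pair $e=(B_e,\omega_e)$, where $B_e$ is a block in one of these groups and $\omega_e\in\{\pm1\}^{B_e}$, extended by zero to $\mathbb R^n$. Let $\Omega$ be the set of labels and put $p=1/(N2^b)$.

Choose one uniform label from each group independently, and call the resulting set $\sigma$. Let $S$ be the union of its blocks and $\omega=\sum_{e\in\sigma}\omega_e$. Given $\sigma$, draw $\xi_i$, $i\in S$, independently with density $(1+\alpha\omega_i\xi_i)/2$ on $[-1,1]$. Set $\xi=0$ off $S$, and let

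$$x=x^*=\xi/\|\xi\| .$$

Equivalently, given $S$ the $\xi_i$ are independent and uniform, and given $(S,\xi)$ the $\omega_i$ are independent signs with means $\alpha\xi_i$.

### B. Two reductions

By fixing its random seed, we may assume the algorithm is deterministic.

*Smoothing.* It suffices to prove the theorem for

$$y=|z|,\qquad z=Ax+\sqrt\eta\,g,$$

uniformly in $\eta\in(0,1]$, where $g$ is an independent standard Gaussian vector.

To see this, fix a noiseless algorithm and $\delta>0$. By Lusin's theorem, each of its $T$ decision rules is continuous on a compact set that contains its input with probability at least $1-\delta/T$. Precompose the rule with a Borel nearest-point map onto this set. The new rule is continuous at every point of the set. With probability at least $1-\delta$, the new algorithm's output therefore converges, as $\eta\to0$, to the original noiseless output. The outputs that violate the theorem's conclusion form an open set. Fatou's lemma and $\delta\to0$ give the reduction.

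Now $z\sim\mathcal N(0,(1+\eta)I)$ is independent of $(\sigma,\xi)$. Except with probability $2/n$,

$$\max_iy_i^2\le Y:=8\ell .$$

Fix such a $y$ for the rest of the proof. Then $z=\epsilon\circ y$ (entrywise product), with $\epsilon$ uniform on $\{\pm1\}^m$ and independent of $(\sigma,\xi)$. Write $\theta=(S,\xi,\epsilon)$.

*Normal form.* Let $V_t\subset\mathbb R^n$ and $U_t\subset\mathbb R^m$ be the spans of the right queries $v$ and the left queries $u$ through step $t$. By adding queries and orthogonalizing, we may assume there are $T$ rounds of three steps:

1. a right query with a unit vector $v_t\perp V_{t-1}$, revealing $h_t=P_{U_{t-1}}^\perp Av_t$;
2. the left query equal to this response divided by its norm;
3. an arbitrary unit left query orthogonal to the earlier left queries.

A left query $u_t$ reveals $h_t=P_{V_t}^\perp A^\top u_t$. After steps 2 and 3 of each round, $AV_t\subset U_t$. We use the last round to ensure $\hat x\in V_{3T}$.

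### C. Likelihood ratios

Let $\mathbb Q$ be the law under which $A$ is standard Gaussian and the algorithm is run with our fixed $y$. Let $\mathcal F_t$ be generated by the transcript through step $t$.

The transcript determines $\hat A_t=A-P_{U_t}^\perp AP_{V_t}^\perp$. By successive Gaussian conditioning, under $\mathbb Q$ the remainder is conditionally standard Gaussian on $U_t^\perp\otimes V_t^\perp$. Thus, given $\mathcal F_t$,

$$Ax+\sqrt\eta\,g\sim\mathcal N\!\left(\hat A_tx,\ \eta P_{U_t}+d_tP_{U_t}^\perp\right),\qquad d_t=\|P_{V_t}^\perp x\|^2+\eta .$$

By Bayes' rule, the likelihood ratio $L_{\theta,t}$ of the transcript given $\theta$, relative to $\mathbb Q$, is this density at $z$ divided by its value for $t=0$.

Let $\varphi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$. At a right step, with $\kappa_t=\langle v_t,x\rangle$ and densities taken on $U_t^\perp$,

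$$\frac{L_{\theta,t}}{L_{\theta,t-1}}=\frac{\varphi_{d_tI}(P_{U_t}^\perp z-\kappa_th_t)}{\varphi_{d_{t-1}I}(P_{U_t}^\perp z)}.\tag{3}$$

At a left step,

$$\frac{L_{\theta,t}}{L_{\theta,t-1}}=\frac{\varphi_\eta(\zeta_t-\langle h_t,x\rangle)}{\varphi_{d_t}(\zeta_t)},\qquad \zeta_t=\langle u_t,z\rangle-w_t .\tag{4}$$

Here $w_t=\|h_{t-1}\|\kappa_{t-1}$ at step 2 of a round, and $w_t=0$ at step 3.

Call step $t$ *safe* for $\theta$ if all of the following hold:

- (S0) $\|\xi\|^2\ge s/4$;
- (S1) $\|P_{V_t}x\|^2\le\nu$;
- (S2) $\operatorname{tr}(P_{V_t}P_S)\le1/(2q)$;
- (S3) $\|P_{U_t}z\|^2\le\mu$;
- (S4) every right response before step $t$ has squared norm at most $4m$.

For fixed $\theta$, safety of step $t$ is determined by $\mathcal F_{t-1}$ and implies safety of all earlier steps. Hence the number $\tau$ of safe steps is a stopping time. Put $L_\theta=L_{\theta,\tau}$, so that $\mathbb E_{\mathbb Q}L_\theta=1$.

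Let $\tilde{\mathbb P}$ have density $L_\theta$ relative to the product of the prior and $\mathbb Q$. On $\{\tau=3T\}$, it agrees with the true joint law of $(\sigma,\theta)$ and the transcript. On that event, (S1) gives $\langle\hat x,x\rangle^2\le\nu\le m^{-1/2}$. It therefore suffices to prove

$$\tilde{\mathbb P}(\tau<3T)\le C/\ell,\qquad \tilde{\mathbb P}(\text{the list contains an active block})\le C/\ell.\tag{5}$$

## Appendix C. Moments of the likelihood

For two copies of $\xi$, define $\rho=4|\langle\xi,\xi'\rangle|/s$. If both satisfy (S0), then $|\langle x,x'\rangle|\le\rho$.

**Lemma C.1.** *Fix $\sigma,\sigma'$ with $\iota k$ blocks in common, and draw $\xi,\xi'$ independently given them. For $r\ge0$ and $0\le\beta\le s/256$,*

$$\mathbb E\,e^{r\rho+\beta\rho^2}\le\sqrt2\exp\!\left(\iota\left[r\alpha^2+32r^2/s+2\beta\alpha^4\right]\right).$$

*Proof.* The inner product is a sum of $\iota s$ independent terms in $[-1,1]$, whose means have magnitude $\alpha^2/9$. By Hoeffding's lemma,

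$$\rho\le\iota\alpha^2+4\sqrt{\iota/s}\,|Z|,\qquad\text{where }\ \mathbb Ee^{tZ}\le e^{t^2/2}\ \text{ for all } t.$$

Thus $r\rho+\beta\rho^2$ is at most the stated exponent plus $Z^2/4$. Finally, $\mathbb Ee^{Z^2/4}\le\sqrt2$. ∎

Now consider at most $q$ copies $\theta_i$, and let $X$ have columns $x_i$. Define

$$\Delta=\begin{cases}1&\text{if }\rho_{ij}\le1/(8q^2)\text{ for all }i<j,\\ \left(4^q/\det X^\top X\right)^T&\text{otherwise.}\end{cases}$$

This factor will keep our bounds uniform as $\eta\to0$.

**Lemma C.2.** *If the $\xi_i$ are drawn independently given arbitrary label sets $\sigma_i$, then $\mathbb E\Delta^2\le2$.*

*Proof.* By Lemma C.1 with $r=0$ and $\beta=s/256$, the second case has probability at most $e^{-cs/\ell^4}$.

Fix a subspace $H$ of dimension at most $q$, and let $0<\delta\le1$. If $x$ is within $\delta$ of $H$, then $\xi$ is within $\delta\sqrt s$ of the ball of radius $\sqrt s$ in $P_SH$. This region is covered by $(3/\delta)^q$ balls of radius $2\delta\sqrt s$ in $\mathbb R^S$, each of volume at most $(C\delta)^s$. The density of $\xi$ is at most one, so the probability is at most $(C\delta)^{s/2}$.

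The determinant is the product of the squared distances from each $x_i$ to the span of its predecessors. Since $32T\le s$, integrating the small-ball bound gives $\mathbb E(\det X^\top X)^{-4T}\le C^{qT}$. By Cauchy–Schwarz and (2),

$$\mathbb E\Delta^2\le1+e^{-cs/\ell^4}C^{qT}\le2.\qquad∎$$

For two parameters and a common transcript, define

$$R_t=\langle P_{U_t}z,z'\rangle,\qquad \tilde R_t=\sum_{\text{left steps }t'\le t}\zeta_{t'}\zeta'_{t'},\qquad R^*=\max_{0\le t\le\min(\tau,\tau')}\max\{|R_t|,|\tilde R_t|\}.$$

Conditions (S1), (S3) and (S4) imply

$$\sum_{\text{left steps }t\le\tau}w_t^2\le4m\nu,\qquad R^*\le2\mu+8m\nu\le4\mu.\tag{6}$$

**Lemma C.3.** *For at most $q$ fixed parameters $\theta_i$ and any $r\ge0$,*

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1\{\max_{i<j}R^*_{ij}\le r\}\prod_iL_{\theta_i}\Big]\le\Delta\exp\Big(C\sum_{i<j}\big[(\rho_{ij}+\nu)r+T\rho_{ij}^2+\nu|\langle z_i,z_j\rangle|+m\nu^2\big]\Big).$$

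*Proof.* Let $\psi_t$ be the conditional expectation, given $\mathcal F_{t-1}$, of the product of the ratios (3) or (4) over those copies for which $t$ is safe. Successive conditioning shows that $\prod_iL_{\theta_i}/\prod_t\psi_t$ has mean one. It suffices to bound $\prod_t\psi_t$ on the indicated event.

Let $\Gamma=D+F$ be positive definite with diagonal part $D$, and put $\bar F=D^{-1/2}FD^{-1/2}$. Since $\Gamma^{-1}\succeq D^{-1}-D^{-1}FD^{-1}$,

$$\frac{\varphi_\Gamma(\zeta)}{\varphi_D(\zeta)}\le\det(I+\bar F)^{-1/2}\exp\Big(\sum_{i<j}\frac{F_{ij}\zeta_i\zeta_j}{D_{ii}D_{jj}}\Big).\tag{7}$$

If $\|\bar F\|_{\mathrm F}\le1/2$, the determinant factor is at most $\exp(\|\bar F\|_{\mathrm F}^2/2)$, because $\operatorname{tr}\bar F=0$. At safe steps all variances $d_i$ lie in $[1/2,2]$.

*Right steps.* Integrating (3) over $h_t$ gives one ratio (7) for each coordinate of $U_t^\perp$. Here $D_{ii}=d_{i,t-1}$ and $F_{ij}=\kappa_{i,t}\kappa_{j,t}$, and the arguments are the coordinates of $P_{U_t}^\perp z_i$. We have

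$$\sum_{t\le\tau_i}\kappa_{i,t}^2\le\nu,\qquad |\langle P_{U_t}^\perp z_i,z_j\rangle|\le|\langle z_i,z_j\rangle|+r .$$

In particular $\|\bar F\|_{\mathrm F}\le2q\nu\le1/2$. Summed over right steps, each pair contributes at most $C(m\nu^2+\nu|\langle z_i,z_j\rangle|+\nu r)$ to the logarithm.

*Left steps.* Integrating (4) gives a single ratio (7), with arguments $\zeta_{i,t}$ and $\Gamma=X_*^\top P_{V_t}^\perp X_*+\eta I$. Here $X_*$ consists of the safe columns of $X$.

While copies $i$ and $j$ are both safe, the coefficient $F_{ij}/(D_{ii}D_{jj})$ has magnitude at most $4(\rho_{ij}+\nu)$. Its total variation in $t$ is at most $C\nu$, since each of $F_{ij},D_{ii},D_{jj}$ has variation at most $\nu$. Summation by parts against $\tilde R_t$ bounds this pair's total exponent by $C(\rho_{ij}+\nu)r$.

It remains to bound the determinants at left steps. In the first case defining $\Delta$, we have $|\bar F_{ij}|\le2(\rho_{ij}+\nu)\le1/(2q^2)$. Their product is then at most $\exp(CT\sum_{i<j}(\rho_{ij}^2+\nu^2))$, and $T\le m$.

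In the second case, (S2) gives $\|P_{V_t}v\|^2\le\|v\|^2/2$ for every $v$ supported on the union of the safe supports. Hence $\Gamma\succeq X_*^\top X_*/2$. Since the columns are unit vectors, $\det(I+\bar F)\ge4^{-q}\det X^\top X$. The $2T$ left steps thus contribute at most $\Delta$. ∎

## Appendix D. The unknown signs

For $0\le\gamma\le1$, let

$$K_\gamma(\epsilon,\epsilon')=\prod_{i=1}^m(1+\gamma\epsilon_i\epsilon_i').$$

This is the density of a $\gamma$-correlated pair of sign vectors relative to an independent pair. Under the correlated law, Hoeffding's lemma gives, for $t\ge0$,

$$\mathbb E\,e^{t|\langle z,z'\rangle|}\le2\exp\left(t\gamma mY+t^2mY^2/2\right).\tag{8}$$

For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. Products and functions of kernels are taken pointwise. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves this order.

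**Lemma D.1.** *Fix a transcript and a step $t$. If $0\le\gamma\le\gamma'\le1$ and $\lambda=(\gamma'-\gamma)/(8Y)$, then*

$$e^{2\lambda R_t}K_\gamma\preceq e^{8\lambda\gamma'TY}K_{\gamma'} .$$

*Proof.* Write $R_t=\epsilon^\top H\epsilon'$ with $H=\operatorname{diag}(y)P_{U_t}\operatorname{diag}(y)$. Then $0\preceq H\preceq YI$ and $\operatorname{tr}H\le2TY$.

In the Walsh basis $\{\chi_I\}$ (see [20]), the bilinear form of $K_\gamma$ is $\langle f,f'\rangle_\gamma=\sum_I\gamma^{|I|}\hat f(I)\hat f'(I)$. Let $\partial_i\chi_I=\mathbf 1\{i\in I\}\chi_{I\setminus\{i\}}$, and let $\partial_i^*$ be its adjoint under the uniform measure. Multiplication by $\epsilon_i$ equals $\partial_i+\partial_i^*$. So the quadratic form of $R_tK_\gamma$ satisfies

$$\sum_{i,j}H_{ij}\langle\epsilon_if,\epsilon_jf\rangle_\gamma\le2\sum_{i,j}H_{ij}\langle\partial_if,\partial_jf\rangle_\gamma+2\sum_{i,j}H_{ij}\langle\partial_i^*f,\partial_j^*f\rangle_\gamma .$$

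Both forms on the right split over the homogeneous parts of $f$. Let $f$ be homogeneous of degree $d$ with $\|f\|=1$. Then $\sum_i\|\partial_if\|^2=d$, so the first sum is at most $Yd\gamma^{d-1}$. Also $\|\partial_i^*f\|\le1$, and $\langle\partial_i^*f,\partial_j^*f\rangle=\langle\partial_jf,\partial_if\rangle$ for $i\ne j$. So the second sum is at most $(\operatorname{tr}H+Yd)\gamma^{d+1}$. It follows that

$$R_tK_\gamma\preceq4Y\frac{dK_\gamma}{d\gamma}+4\gamma TYK_\gamma .$$

Consequently,

$$\Psi(u)=\exp\left((2\lambda-u)R_t+4u\gamma'TY\right)K_{\gamma+4Yu}$$

has a positive semidefinite derivative on $[0,2\lambda]$. The claim is $\Psi(0)\preceq\Psi(2\lambda)$. ∎

For a fixed transcript, let $\mathbb E_{\sigma,\sigma'}$ average over independent parameters $\theta,\theta'$ drawn from the prior given $\sigma,\sigma'$. Define

$$G_\sigma(\gamma)=\mathbb E_{\sigma,\sigma}\left[L_\theta L_{\theta'}K_\gamma\right]=\sum_I\gamma^{|I|}\hat f_\sigma(I)^2 ,$$

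where $f_\sigma(\epsilon)$ is the average of $L_\theta$ over $\xi$ given $\sigma$. The function $G_\sigma$ is nondecreasing. With $\bar L_\sigma=\mathbb E_\epsilon f_\sigma$, its endpoint values are $G_\sigma(0)=\bar L_\sigma^2$ and $G_\sigma(1)=\mathbb E_\epsilon f_\sigma^2$.

**Lemma D.2.** *Suppose $\delta\ge\gamma_0$, $0\le\gamma\le\delta$ and $\gamma+\delta\le1$. For every transcript and all $\sigma,\sigma'$,*

$$\mathbb E_{\sigma,\sigma'}\left[L_\theta L_{\theta'}K_\gamma\mathbf 1\{R^*>4\delta\mu\}\right]\le e^{-\delta^2\mu/(40\ell)}\sqrt{G_\sigma(\gamma+\delta)\,G_{\sigma'}(\gamma+\delta)} .$$

*Proof.* Put $\lambda=\delta/(8Y)$. The indicator is at most

$$2e^{-4\lambda\delta\mu}\sum_{t=1}^{3T}\ \sum_{\hat R\in\{R_t,\tilde R_t\}}\mathbf 1\{\tau\ge t\}\mathbf 1\{\tau'\ge t\}\cosh(\lambda\hat R).$$

Each kernel $K_\gamma\cosh(\lambda\hat R)$ is positive semidefinite. By Cauchy–Schwarz, it suffices to bound each term when $\sigma=\sigma'$.

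Let $W_t=\sum w_{t'}w'_{t'}$, summed over left steps $t'\le t$. The parallelogram identity gives $\hat R\preceq2R_t+2W_t$ for both choices of $\hat R$. Therefore

$$K_\gamma\cosh(\lambda\hat R)\preceq K_\gamma e^{\lambda\hat R}\preceq K_\gamma e^{2\lambda R_t}e^{2\lambda W_t}.$$

Apply this to the function $L_\theta\mathbf 1\{\tau\ge t\}$. On its support, (6) gives $W_t\le4m\nu$. All factors are nonnegative, so we may use this pointwise bound and then drop the indicators. Lemma D.1 now bounds the term by $e^{8\lambda m\nu+16\lambda\delta TY}G_\sigma(\gamma+\delta)$.

By (1) and (2), $8m\nu+16\delta TY\le2\delta\mu$. The total prefactor is thus at most

$$12Te^{-\delta^2\mu/(32\ell)}\le e^{-\delta^2\mu/(40\ell)},$$

where we used $\delta^2\mu\ge\ell^4/4$. ∎

**Lemma D.3.** *For every $\sigma$ and every $\gamma\in\{\gamma_0,2\gamma_0,4\gamma_0,\dots,1\}$,*

$$\mathbb E_{\mathbb Q}G_\sigma(\gamma)\le e^{\gamma^2\mu/\ell^3}.$$

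*Proof.* First consider the contribution of $\{R^*\le4\gamma\mu\}$. Apply Lemma C.3 to two copies. Average over signs by (8), and over amplitudes by Cauchy–Schwarz and Lemmas C.1 and C.2. The logarithm of this contribution is at most

$$C\left(1+\gamma\mu\alpha^2+\frac{\gamma^2\mu^2}s+T\alpha^4+\gamma\mu\nu+\gamma m\nu\ell+m\nu^2\ell^2\right)\le\frac{C\gamma^2\mu}{\ell^4},$$

by (1), (2) and $\mu\le m$. The contribution is therefore at most $\frac12e^{\gamma^2\mu/\ell^3}$.

For $\gamma=1$ there is no other contribution, by (6). For smaller $\gamma$, use downward induction and Lemma D.2 with $\delta=\gamma$. The remaining contribution is at most

$$\exp\left(-\frac{\gamma^2\mu}{40\ell}+\frac{4\gamma^2\mu}{\ell^3}\right)\le\frac12.\qquad∎$$

## Appendix E. The support stays hidden

**Lemma E.1.** *Let $\mathcal G$ be a family of nonempty subsets of $\Omega$, determined by the transcript, such that $\sum_{J\in\mathcal G}(\ell p)^{|J|}\le1$. Then*

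$$\tilde{\mathbb P}(J\subset\sigma\text{ for some }J\in\mathcal G)\le C/\ell .$$

*Proof.* Put $\Theta=\gamma_0^2\mu/\ell^3\ge\ell/4$. Call $\sigma$ *regular* for the transcript if $G_\sigma(\gamma_0)\le e^{4\Theta}$. Since $\bar L_\sigma\le G_\sigma(\gamma_0)^{1/2}$, Lemma D.3 gives

$$\tilde{\mathbb P}(\sigma\text{ is not regular})\le e^{-2\Theta}\,\mathbb E_\sigma\mathbb E_{\mathbb Q}G_\sigma(\gamma_0)\le e^{-\Theta}.\tag{9}$$

We may discard any $J$ containing two labels from the same group. Each remaining $J$ lies in $\sigma$ with prior probability $p^{|J|}$. Define the prior average

$$L_J=\mathbb E\left[\bar L_\sigma\mathbf 1\{\sigma\text{ is regular}\}\mid J\subset\sigma\right].$$

We claim that

$$\mathbb E_{\mathbb Q}L_J^q\le C^{|J|}.\tag{10}$$

Expand $L_J^q$ using $q$ independent copies, each conditioned on $J\subset\sigma_i$. Put $r_0=4\gamma_0\mu$.

If $R^*_{ij}>r_0$, apply Lemma D.2 to this pair with $\gamma=0$ and $\delta=\gamma_0$. Bound every other copy by $\bar L_\sigma\le e^{2\Theta}$. Summed over pairs, these cases contribute at most

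$$q^2\exp\left(-\Theta\ell^2/40+2q\Theta\right)\le1 .$$

For the remaining case, apply Lemma C.3 with $r=r_0$. By (1) and (2), the terms $\nu r_0$ and $m\nu^2$ contribute a bounded factor. So do the sign terms, by Hölder's inequality over pairs and (8) with $\gamma=0$. Cauchy–Schwarz, Lemma C.2 and Hölder's inequality bound what remains by

$$C\left(\mathbb E\exp\left(Cq^2r_0\rho_{12}+Cq^2T\rho_{12}^2\right)\right)^{1/2}.$$

Here $Cq^2r_0\le\sqrt{ks}$ and $Cq^2T\le s/256$. If the two supports share $d$ blocks, Lemma C.1 bounds the conditional expectation by $\sqrt2e^{34d}$. The variable $d$ is stochastically at most $|J|+\operatorname{Bin}(k,1/N)$, and $k\le N$. This proves (10).

For $j\ge1$, Hölder's inequality now gives

$$\mathbb E_{\mathbb Q}\sum_{J\in\mathcal G,\,|J|=j}p^jL_J\le(\ell^{-j})^{1-1/q}\left(\binom kjC^j\right)^{1/q}\le(C/\ell)^j,$$

because $(k\ell)^{1/q}\le e^2$. Sum over $j$ and add (9). ∎

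*Proof of Theorem V.1.* We verify (5).

For the list, let $\mathcal G$ consist of all singletons $\{e\}$ whose block is listed. Its weight in Lemma E.1 is at most $n/(2sN)\le1$. This proves the second bound in (5).

For the first bound, write $V=V_{3T}$ and $U=U_{3T}$. We show that each safety condition holds at step $3T$ except with $\tilde{\mathbb P}$-probability $C/\ell$.

*Condition (S0).* Under $\tilde{\mathbb P}$, the vector $\xi$ has its prior law. Since $\mathbb E\xi_i^2=1/3$ on $S$, the failure probability is at most $e^{-cs}$.

*Conditions (S3) and (S4).* Under the product of the prior and $\mathbb Q$, the signs are independent of $U$. Gaussian linearization and Hoeffding's lemma give $\mathbb E\exp(\|P_Uz\|^2/(4Y))\le2^T$. Together with the chi-square tail, this shows that (S3) or (S4) fails under the product law with probability at most

$$\pi=2^Te^{-\mu/(32\ell)}+Te^{-m/2}.$$

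These events do not involve $\xi$. By Cauchy–Schwarz and Lemma D.3 at $\gamma=1$, their $\tilde{\mathbb P}$-probability is at most $(\pi e^{\mu/\ell^3})^{1/2}\le1/\ell$.

*A comparison.* Let $\Omega'\subset\Omega$ contain each label independently with probability $\ell p$. Suppose the transcript determines a set function $Z$ that is a supremum of sums of nonnegative weights on $\Omega$. Theorem F.1 supplies a cover to which Lemma E.1 applies. The cover can be chosen measurably, since $\Omega$ is finite. Hence

$$\tilde{\mathbb P}\left(Z(\sigma)>C\,\mathbb E_{\Omega'}Z(\Omega')\right)\le C/\ell.\tag{11}$$

*Condition (S2).* Take $Z(J)=\sum_{e\in J}\operatorname{tr}(P_VP_{B_e})$. Then $Z(\sigma)=\operatorname{tr}(P_VP_S)$, and $\mathbb EZ(\Omega')\le\ell T/N\le6\ell^{-24}$ by (2). Apply (11).

*Condition (S1).* Take

$$Z(J)=\sup_{v\in V,\ \|v\|\le1}\ \sum_{e\in J}|\langle v,\omega_e\rangle| .$$

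For fixed $v$, the sum over $\Omega'$ has mean at most $(\ell/N)\sum_B\|P_Bv\|\le\ell\sqrt{k/N}$, where $B$ ranges over the $kN$ grouped blocks. By symmetrization and contraction, the centered process has expected supremum at most

$$2\Big(\ell p\sum_{e\in\Omega}\|P_V\omega_e\|^2\Big)^{1/2}\le2\sqrt{\ell T/N}.$$

Since $\|P_V\omega\|\le Z(\sigma)$, equations (2) and (11) give

$$\tilde{\mathbb P}\left(\|P_V\omega\|^2>C\ell^{-23}ks/m\right)\le C/\ell.\tag{12}$$

It remains to pass from $\omega$ to $\xi$. Condition on $\theta$ and the transcript, and suppose (S0) holds but (S1) fails. The density $L_\theta$ does not depend on $\omega$. So the coordinates of $\omega$ on $S$ are still independent signs with means $\alpha\xi_i$.

Put $v=P_V\xi/\|P_V\xi\|$ and $F=\langle v,\omega\rangle$. Then

$$\mathbb EF^2\ge(\mathbb EF)^2=\alpha^2\|P_V\xi\|^2>\frac{\alpha^2\nu s}4=\frac{ks}{4m\ell^{21}} .$$

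Moreover, $\operatorname{Var}F\ge\frac34\|P_Sv\|^2$ and $\mathbb E(F-\mathbb EF)^4\le C\|P_Sv\|^4$. Thus $\mathbb EF^4\le C(\mathbb EF^2)^2$. By the Paley–Zygmund inequality, with conditional probability at least $c$,

$$\|P_V\omega\|^2\ge F^2>\frac{ks}{8m\ell^{21}}.$$

For large $n$, this exceeds the threshold in (12). Hence (S0) holds and (S1) fails with probability at most $C/\ell$. This proves (5) and the theorem. ∎

## Appendix F. Supplementary theorems

**Theorem F.1** (Park and Pham [5, Theorem 1.2]). *There is an absolute constant $C$ with the following property. Let $\Omega$ be finite, let $0<p'<1$, and let $\Omega'$ contain each element independently with probability $p'$. For a bounded collection $\Lambda\subset[0,\infty)^\Omega$, put $Z(J)=\sup_{\lambda\in\Lambda}\sum_{e\in J}\lambda_e$. Then there is a family $\mathcal G$ of subsets of $\Omega$ with*

$$\sum_{J\in\mathcal G}(p')^{|J|}\le\tfrac12$$

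*such that every set $\sigma$ with $Z(\sigma)>C\,\mathbb EZ(\Omega')$ contains a member of $\mathcal G$.*

**Theorem F.2** (Wang and Xu [21]). *For almost every real $2s\times n$ matrix $A$, the vector $|Ax|$ determines every $s$-sparse $x$ up to sign among $s$-sparse vectors.*

## References

[1] G. Jagatap and C. Hegde, "Sample-efficient algorithms for recovering structured signals from magnitude-only measurements," arXiv:1705.06412.

[2] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.

[3] Y. Chen and E. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, 2017.

[4] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[5] J. Park and H. T. Pham, "On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes," *Ann. of Math.*, 2024; arXiv:2204.10309.

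[6] T. Cai, X. Li and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

[7] G. Wang, L. Zhang, G. Giannakis, M. Akçakaya and J. Chen, "Sparse phase retrieval via truncated amplitude flow," arXiv:1611.07641.

[8] L. Zhang, G. Wang, G. Giannakis and J. Chen, "Compressive phase retrieval via reweighted amplitude flow," arXiv:1712.02426.

[9] M. Xu and Y. Eldar, "Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization," arXiv:2606.21504.

[10] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[11] F. Wu and P. Rebeschini, "Hadamard Wirtinger flow for sparse phase retrieval," arXiv:2006.01065.

[12] J.-F. Cai, J. Li and J. You, "Provable sample-efficient sparse phase retrieval initialized by truncated power method," arXiv:2210.14628.

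[13] M. Rácz and B. Schiffer, "Finding a planted clique by adaptive probing," *ALEA*, 2020.

[14] J. Fan, H. Liu, Z. Wang and Z. Yang, "Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval," arXiv:1808.06996.

[15] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118.

[16] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[17] A. Bakshi and S. Narayanan, "Krylov methods are (nearly) optimal for low-rank approximation," arXiv:2304.03191.

[18] M. Dereziński, E. Epperly and R. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[19] C. Rashtchian, D. Woodruff, P. Ye and H. Zhu, "Average-case communication complexity of statistical problems," arXiv:2107.01335.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

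[21] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," *Appl. Comput. Harmon. Anal.*, 2014.
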